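# Symmetry Sets the Depth: Global Relational Reasoning for Convex and Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in neural algorithmic reasoning is how many layers a computation needs. Pair-based architectures such as FloydNet double their receptive field in every layer, which suggests that they can solve dynamic programs and other optimization problems at logarithmic depth. We test this expectation in the Folklore Weisfeiler–Leman (FWL) model of expressiveness. Consider a convex program of size $n$ with a separable objective and linear constraints. Suppose that it has primal and dual optimal solutions of norm at most $R$, and that at most $\beta$ variables share the same input features. We prove that $O(\beta\log n\log(2+R^2/\varepsilon))$ rounds of 2-FWL determine its value to within $\varepsilon$, whereas message passing can need $\Omega(n)$ rounds when $\beta=2$. We then construct linear programs on which this bound is tight up to a factor $O(\log^2 n)$, for every fixed order $k$ of the hierarchy. The same construction gives Markov decision processes of horizon $H$ and size $H^{O(\log k)}$ on which $k$-FloydNet needs $\Omega(H/\log k)$ layers to tell value $1$ from value $0.01$, provided $H$ exceeds a constant multiple of $k\log k$. At fixed order, global refinement therefore cannot improve on the depth of value iteration by more than a constant factor.

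## 1 Introduction

Networks that reason well should be able to use the structure of classical algorithms. FloydNet (Yu et al., 2026) pursues this idea by learning a dynamic programming (DP) operator on all pairs of nodes. Its theoretical case has two parts. The order-$k$ model is matched to the $k$-FWL test, and $\ell$ layers combine paths of length $2^\ell$. Its authors name a connection to abstract DP theory as a next step.

Neither part says how deep the network must be to solve an optimization problem. Path doubling handles shortest paths, which only take minima, and Markov chains, which only take averages. A Bellman equation alternates the two. For linear programs, the stable coloring is known to determine the optimal value (Grohe et al., 2014; Chen et al., 2023), but stabilization can take linearly many rounds. Imitating an interior point method also suggests polynomial depth.

In this work, we show that the worst-case depth is governed by **how many variables look alike**. Size, conditioning and accuracy contribute only logarithmic factors. The upper bound does not simulate a solver. It follows the averages of an optimal primal–dual pair over the color classes, and shows that the variance remaining inside the classes decays geometrically. The lower bound embeds an interactive proof in an optimization problem, so that a false claim is hard to locate but still changes the value by a constant.

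Our contributions are:

1. We prove that $O(\beta\log n\log(2+R^2/\varepsilon))$ rounds of 2-FWL determine the value of a separable convex program with the parameters above. For smooth, strongly convex objectives, a similar number of rounds determines the solution.

2. We show that this bound is tight up to $O(\log^2 n)$ at every fixed order, already for linear programs with coefficients in $\{0,\pm1\}$.

3. We prove that, at every fixed order, approximating the value of a Markov decision process (MDP) of size polynomial in its horizon can require depth linear in the horizon.

4. We derive a polynomial lower bound on the number of sequential steps of deterministic, permutation-equivariant matrix algorithms for linear programming, even when the solutions have polynomial norm.

## 2 THE SETTING

### 2.1 Programs as Graphs

A **program** $P$ is a problem

$$\min\ F(x)=\sum_j f_j(x_j)\quad\text{subject to}\quad Ax=b,$$

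where each $f_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex. A linear program (LP) has $f_j(u)=d_ju$ for $u\ge0$ and $f_j(u)=+\infty$ otherwise. The class includes minimum-cost flow, entropic optimal transport and regularized logistic regression.

The input graph has one node per variable and one per constraint, $n$ in total. The **features** of a node are its type, its function $f_j$ or right-hand side $b_i$, and an optional label. A variable–constraint pair carries the coefficient $A_{ij}$. We use two parameters.

- The **multiplicity** is the largest number of variable nodes with identical features.
- $P$ has **radius** at most $R$ if there are a feasible $x$ and a vector $\sigma=A^\top y$ with $\|x\|_2,\|\sigma\|_2\le R$ and
$$F(x)=b^\top y-\sum_j f_j^*(\sigma_j)\in\mathbb R.$$
Here $f^*(s)=\sup_u(su-f(u))$. By weak duality, the common value is the optimum $\operatorname{val}(P)$.

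Every LP with a finite optimum has finite radius. We make no assumption on the singular values of $A$.

An MDP is represented with one node per state and one per state–action pair. Node features give the type, the expected reward, a start marker and an optional label. Pair features give the available actions and the transition probabilities.

### 2.2 Refinement and Depth

For $k\ge2$, the $k$-FWL test colors $k$-tuples of nodes. The initial color $\chi^0(\vec v)$ records the equalities, node features and pair features within $\vec v$. The update is

$$\chi^{t+1}(\vec v)=\Big(\chi^t(\vec v),\ \{\!\{\big(\chi^t(\vec v[1\leftarrow p]),\dots,\chi^t(\vec v[k\leftarrow p])\big):p\in V\}\!\}\Big).$$

Two inputs are **distinguished in $t$ rounds** if their multisets of round-$t$ colors differ. In 2-FWL, the color of a node $v$ is that of $(v,v)$.

By induction, the embedding of a tuple after $t$ layers of $k$-FloydNet is a function of its round-$t$ color. Our lower bounds therefore hold at any width and precision, with either combine operation, and with a pooling or SuperNode readout.

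Conversely, on a finite family of inputs, pair networks can reproduce the 2-FWL colors with a constant number of layers per round (Maron et al., 2019; Müller et al., 2024). Our upper bounds are expressiveness results in this usual sense. They bound the depth at which the representation determines the answer, and do not bound the width or the cost of the decoder.

## 3 THEORETICAL ANALYSIS

### 3.1 Upper Bounds

**Theorem 1** (Depth for the optimal value). *Let $P,P'$ be programs with at most $n$ nodes, multiplicity at most $\beta$ and radius at most $R$, and let $\varepsilon>0$. If 2-FWL does not distinguish them in*

$$\big(\lceil\log_2 n\rceil+3\big)\,\big\lceil\beta\ln(2+R^2/\varepsilon)\big\rceil$$

*rounds, then $|\operatorname{val}(P)-\operatorname{val}(P')|\le\varepsilon$.*

*Proof Sketch.* Take a primal solution of $P$ and a dual solution of $P'$. On each color class, multiply the norms of their deviations from the mean, and sum over the classes. A logarithmic number of rounds reveals their projections onto a space spanned by weighted walk counts. The Fenchel–Young inequality forces these projections to account for a $1/\beta$ fraction of the sum, plus the gap between the two values. Refinement removes at least that amount. (See Appendix A for the full proof.) $\square$

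**Theorem 2** (Depth for the optimal solution). *Let $P,P'$ be feasible programs with at most $n$ nodes and multiplicity at most $\beta$. Suppose that every $f_j$ is differentiable on $\mathbb R$, with*

$$\alpha\le\frac{f_j'(u)-f_j'(v)}{u-v}\le\kappa\alpha\qquad(u\ne v)$$

*for common constants $\alpha>0$ and $\kappa\ge1$. Suppose that the minimizers have norm at most $R$. After*

$$\big(\lceil\log_2 n\rceil+3\big)\,\big\lceil4\beta\ln(2+2R\sqrt\kappa/\varepsilon)\big\rceil$$

*rounds of 2-FWL, any two variables of $P$ or $P'$ with the same color have optimal values within $\varepsilon$ of each other.*

*Proof Sketch.* Apply the same argument to the disjoint union of the programs. The assumption on $f_j$ makes the primal and dual deviations comparable, so the primal variance itself decays. (See Appendix A.) $\square$

### 3.2 Lower Bounds

**Theorem 3** (Matching lower bound at every order). *Let $k\ge2$, let $q\ge8$ be a power of two, and let $T>k+2$ be an integer. Let $m$ be the least positive integer with*

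$$2^m\ge(k+3)(2m+4+\log_qT).\tag{1}$$

*There are two labeled LPs with $n\le Tq^{2m+O(1)}$ nodes such that:*

1. *all coefficients lie in $\{0,\pm1\}$, the multiplicity is at most $\beta=2q$, and the radius is at most $R=n^{O(1)}e^{3mT/q}$;*
2. *their optimal values are $0$ and $1$;*
3. *$k$-FWL does not distinguish them in $T-k-2$ rounds.*

Here $m=O(\log k+\log(2+\log_qT))$, and the construction has $m\le\log_2n$. For $T\ge\max(q,2k+4)$, we get $\log R=O((T/q)\log n)$. The number of rounds is then $\Omega(\beta\log R/\log n)$, so **Theorem 1 is tight up to a factor $O(\log^2n)$**. In particular, for fixed $k$, the choice $T=q$ gives programs of polynomial radius that need $\Omega(\beta)$ rounds.

**Theorem 4** (Value iteration has optimal depth at fixed order). *There is an absolute constant $C$ such that the following holds. For $k\ge2$, $0<\delta<1$ and $H\ge Ck\log k$, there are two MDPs with horizon at most $H$, total reward in $[0,1]$, and $(H/\delta)^{O(\log k)}$ nodes. One has value $1$ and the other has value at most $\delta$. Distinguishing them takes $\Omega(H/\log k)$ rounds of $k$-FWL.*

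Value iteration computes these values with $O(H)$ message-passing layers.

*Proof Sketch of Theorems 3 and 4.* The MDP runs the sum-check protocol for a product of $T$ random matrices applied to the zero vector. The controller plays the prover and the random transitions play the verifier. A false claim becomes true with probability at most $2/q$ per step, which gives the gap in value. Randomness makes any few linear measurements taken on opposite sides of a matrix independent, which prevents shortcuts. For the LP, we use the geometry of conics in characteristic two to certify the same soundness bound with classes of size only $2q$. (See Appendix B for the full proofs.) $\square$

## 4 CONSEQUENCES

**An exponential gain over message passing.** At constant multiplicity, polynomial radius and inverse-polynomial accuracy, Theorem 1 gives depth $O(\log^2n)$.

For comparison, take two chains of $\ell$ nonnegative variables with equality constraints between neighbors, and label each node by its position. Fix the first variable to $0$ on one chain and to $1$ on the other. Minimizing the last variable of either chain gives two LPs of multiplicity $2$ and radius $O(\sqrt\ell)$, with values $0$ and $1$. Their multisets of rooted neighborhoods agree until a neighborhood contains both ends of a chain. Message passing therefore needs $\Omega(n)$ layers.

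**Message passing has no general shortcut.** Fix $k$ and take $q=8$ in Theorem 3, so that $n\le T(\log T)^{O(1)}$. Ordinary color refinement eventually distinguishes LPs with different values (Chen et al., 2023). Hence there are labeled, weighted graphs that message passing distinguishes, but on which $k$-FloydNet needs $n/(\log n)^{O(1)}$ layers.

**A barrier for symmetric second-order methods.** An *equivariant matrix algorithm* starts from the $n\times n$ matrices of input features, the identity and the all-ones matrix. In one step, it may apply in parallel any number of the following operations to matrices already computed:

- products and transposes;
- Moore–Penrose pseudoinverses;
- arbitrary entrywise functions of several matrices, with the same function at every entry.

Its output is a function of the traces of the resulting matrices. The model allows exact Newton steps, reweighted least squares and exact leverage scores. It excludes randomization and tie-breaking by index.

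**Corollary 5.** *There is an absolute constant $c>0$ such that, for infinitely many $n$, every equivariant matrix algorithm needs $\Omega(n^c)$ steps to approximate within $1/3$ the values of LPs with $n$ nodes, coefficients in $\{0,\pm1\}$ and radius $n^{O(1)}$.*

The proof is in Appendix C.

## 5 RELATED WORK

### 5.1 GRAPH NETWORKS FOR OPTIMIZATION

Grohe et al. (2014) reduce an LP by averaging over its stable color classes. Chen et al. (2023) use such averaging to show that message passing can represent LP values and solutions. Qian et al. (2024) simulate interior point methods with message passing, and Qian & Morris (2026) study pair-based models for semidefinite programs. Theorem 1 is a quantitative form of the averaging principle that applies before the coloring is stable.

### 5.2 THE ITERATION NUMBER OF WEISFEILER–LEMAN

The 2-FWL test stabilizes in $O(n\log n)$ rounds (Lichter et al., 2019), and in fact in $O(n)$ rounds (Döring & Neuen, 2026). We use the observation of Lichter et al. that logarithmically many rounds determine all colored walk counts. The passage from equal walk counts to a linear intertwining map follows Dell et al. (2018) and Grohe et al. (2022). The primal–dual variance argument is the new ingredient.

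Berkholz & Nordström (2016) and Grohe et al. (2023) prove depth lower bounds from systems of linear equations, building on Cai et al. (1992). Our argument for moving an inconsistency through a layered system belongs to this tradition. Those results concern exact distinguishability. Ours must also keep a constant gap in value while controlling the radius.

### 5.3 INTERACTIVE PROOFS AND INTERIOR POINT METHODS

The sum-check protocol is due to Lund et al. (1992). Its use for layered computations with small-space verifiers goes back to Fortnow & Lund (1993) and Goldwasser et al. (2008). We use its translation symmetry to obtain unconditional depth bounds.

Interior point methods need $O(\sqrt n)$ iterations up to logarithmic factors in conditioning and accuracy (Renegar, 1988). Allamigeon et al. (2022) prove lower bounds for self-concordant path following using very large coefficients. Corollary 5 concerns a different model, and holds with unit coefficients at constant accuracy.

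## 6 CONCLUSION AND FUTURE WORK

For separable convex programs of polynomial radius, pair refinement determines the value to inverse-polynomial accuracy at depth $O(\beta\log^2n)$, and the factor $\beta$ is unavoidable at every fixed order. Global refinement can thus be exponentially shallower than message passing when few variables look alike. On highly symmetric MDPs, it saves at most a constant factor over value iteration.

Two questions remain open. The first is whether the factor $\beta$ can be removed for network flows and bipartite matching. The second is whether the size exponent in Theorem 4 can be made independent of $k$.

## References

- X. Allamigeon, S. Gaubert, N. Vandame. No self-concordant barrier interior point method is strongly polynomial. STOC, 2022.
- C. Berkholz, J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. arXiv:1608.08704, 2016.
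- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
- Z. Chen, J. Liu, X. Wang, J. Lu, W. Yin. On representing linear programs by graph neural networks. ICLR, 2023.
- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP, 2018.
- S. Döring, D. Neuen. The classical Weisfeiler–Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.
- L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. Theoretical Computer Science, 1993.
- S. Goldwasser, Y. T. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. STOC, 2008.
- M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. ESA, 2014.
- M. Grohe, M. Lichter, D. Neuen. The iteration number of the Weisfeiler–Leman algorithm. arXiv:2301.13317, 2023.
- M. Grohe, G. Rattan, T. Seppelt. Homomorphism tensors and linear equations. ICALP, 2022.
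- M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. arXiv:1905.03008, 2019.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. Journal of the ACM, 1992.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019.
- L. Müller, D. Kusuma, B. Bonet, C. Morris. Towards principled graph transformers. NeurIPS, 2024.
- C. Qian, D. Chételat, C. Morris. Exploring the power of graph neural networks in solving linear optimization problems. AISTATS, 2024.
- C. Qian, C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.
- J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. Mathematical Programming, 1988.
- J. Yu, M. Zeng, Q. Ye. FloydNet: A learning paradigm for global relational reasoning. arXiv:2601.19094, 2026.

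# Appendix

## A PROOFS OF THE UPPER BOUNDS

### A.1 WHAT LOGARITHMICALLY MANY ROUNDS REVEAL

Primes denote objects belonging to $P'$. Let $B$ be the symmetric matrix on all nodes whose off-diagonal blocks are $A$ and $A^\top$. We extend vectors on variables or on constraints by zero. Thus $Bx=b$ and $By=A^\top y$.

Put $L=\lceil\log_2n\rceil+3$. A **stage-$t$ class** $C$ is a node color after $tL$ rounds of 2-FWL. Let $\mathbf 1_C$ be its indicator in $P$, and let $D_C=\operatorname{diag}(\mathbf 1_C)$.

Call a pair of matrices $(X,X')$ **$r$-determined** if one function of the round-$r$ pair color gives the entries of both. The update rule implies:

$$\text{a product of two $r$-determined pairs is $(r+1)$-determined.}\tag{2}$$

A product of $s$ such pairs is therefore $(r+\lceil\log_2s\rceil)$-determined.

**Lemma 1.** *Fix $t$. Let $J\subseteq\mathbb R^V\oplus\mathbb R^{V'}$ be the smallest subspace that contains $(\mathbf1,\mathbf1)$ and is invariant under $B\oplus B'$ and under $D_C\oplus D_C'$ for every stage-$t$ class $C$.*

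1. *Every vector of $J$ is constant on each stage-$(t+1)$ class of $V\sqcup V'$.*
2. *If $P,P'$ are not distinguished in $(t+1)L$ rounds, then $J$ is the graph of a linear isometry $U:M\to M'$ between subspaces of $\mathbb R^V$ and $\mathbb R^{V'}$.*

*Proof.* The space $J$ is spanned by the pairs obtained by evaluating

$$D_{C_0}BD_{C_1}\cdots BD_{C_\ell}\mathbf1$$

in both programs. If increasing the allowed length by one does not enlarge the span, then the span is invariant. Since $\dim J\le2n$, lengths $\ell<2n$ suffice.

For $\ell<4n$, replace the final $\mathbf1$ by the all-ones matrix. This gives a product of at most $8n$ pairs that are $tL$-determined, so the product is $(t+1)L$-determined. Its diagonal is the displayed vector. This proves part 1.

The inner product of two spanning vectors of length less than $2n$ is either zero in both programs or the sum of the entries of a vector of the same form with length less than $4n$. Equal color multisets make these sums equal. Hence $\|u\|=\|u'\|$ for all $(u,u')\in J$, which proves part 2. $\square$

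In the situation of part 2, the following holds.

**(I)** *The spaces $M,M'$ contain $\mathbf1$, are invariant under $B,D_C$ and $B',D_C'$ respectively, and consist of vectors that are constant on stage-$(t+1)$ classes. The isometry $U:M\to M'$ satisfies $U\mathbf1=\mathbf1$, $UB=B'U$ and $UD_C=D_C'U$.*

In particular, corresponding stage-$t$ classes have equal sizes.

### A.2 THE VARIANCE INEQUALITY

**Lemma 2.** *If $u,v\in\mathbb R^s$ are nondecreasing and have mean zero, then $\langle u,v\rangle\ge\|u\|\|v\|/s$.*

*Proof.* For $1\le i<s$, let $h_i$ be the indicator of $\{i+1,\dots,s\}$ minus its mean. For $i\le j$ we have $\langle h_i,h_j\rangle=i(s-j)/s$, and so

$$\frac{\langle h_i,h_j\rangle}{\|h_i\|\|h_j\|}=\sqrt{\frac{i(s-j)}{(s-i)j}}\ge\frac1s.$$

Both $u$ and $v$ are nonnegative combinations of the $h_i$. Expand $\langle u,v\rangle$, apply this bound to each term, and use the triangle inequality. $\square$

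Let $x$ be feasible for $P$, and let $\sigma=A'^\top y$ in $P'$. Assume that the gap

$$\Delta=b'^\top y-\sum_{j\text{ in }P'}f_j^*(\sigma_j)-F(x)$$

is finite. For a class $C$ of variables, let $\bar x_C$ and $\bar\sigma_C$ be the means on that class in the respective programs. Define

$$\tilde x_C=D_Cx-\bar x_C\mathbf1_C,\qquad\tilde\sigma_C=D_C'\sigma-\bar\sigma_C\mathbf1_C',\qquad\Phi_t=\sum_C\|\tilde x_C\|\,\|\tilde\sigma_C\|,$$

where the sum is over the stage-$t$ classes of variables.

**Lemma 3.** *Suppose that (I) holds at stage $t$ and that variable classes have size at most $\beta$. Then*

$$\Phi_{t+1}\le(1-1/\beta)\,\Phi_t-\Delta.$$

*Proof.* Let $\Pi,\Pi'$ be the orthogonal projections onto $M,M'$. They commute with $B,D_C$ and with $B',D_C'$ respectively, because these matrices are symmetric and preserve the subspaces.

**Transferring feasibility.** The vectors $b,b'$ are the same linear combination of class indicators, so $b\in M$ and $Ub=b'$. Therefore $B'U\Pi x=U\Pi Bx=b'$, and

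$$b'^\top y=\langle U\Pi x,\sigma\rangle=\langle U\Pi x,\Pi'\sigma\rangle.$$

We have $D_C\Pi x=\bar x_C\mathbf1_C+\Pi\tilde x_C$. The last term is supported on $C$ and is orthogonal to $\mathbf1_C$. The same holds for $\sigma$. Put $a_C=\|\Pi\tilde x_C\|$ and $a_C'=\|\Pi'\tilde\sigma_C\|$. Cauchy–Schwarz gives

$$b'^\top y\le\sum_C\big(|C|\bar x_C\bar\sigma_C+a_Ca_C'\big).\tag{3}$$

**Using the objective.** All variables of class $C$, in both programs, have the same function $f$. Pair the entries of $x$ on $C$ with those of $\sigma$ on $C$ in increasing order. The inequality $f(u)+f^*(s)\ge us$ and Lemma 2 give

$$F(x)+\sum_{j\text{ in }P'}f_j^*(\sigma_j)\ge\sum_C|C|\bar x_C\bar\sigma_C+\Phi_t/\beta.$$

Together with (3), this yields

$$\sum_Ca_Ca_C'\ge\Delta+\Phi_t/\beta.\tag{4}$$

**Refining the classes.** Let $E$ range over the stage-$(t+1)$ classes inside $C$. The vector $\Pi\tilde x_C$ is constant on each $E$, and the mean is the best constant approximation. Hence

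$$\sum_E\|\tilde x_E\|^2\le\|\tilde x_C-\Pi\tilde x_C\|^2=\|\tilde x_C\|^2-a_C^2.$$

The same holds for $\sigma$. Two applications of Cauchy–Schwarz give

$$\sum_E\|\tilde x_E\|\|\tilde\sigma_E\|\le\sqrt{\|\tilde x_C\|^2-a_C^2}\,\sqrt{\|\tilde\sigma_C\|^2-a_C'^2}\le\|\tilde x_C\|\|\tilde\sigma_C\|-a_Ca_C'.$$

Sum over $C$ and apply (4). $\square$

### A.3 PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Choose $x$ for $P$ and $\sigma$ for $P'$ as in the definition of radius. Then $\Delta=\operatorname{val}(P')-\operatorname{val}(P)$, and by symmetry we may assume that $\Delta\ge0$. Cauchy–Schwarz gives $\Phi_0\le R^2$.

Let $t=\lceil\beta\ln(2+R^2/\varepsilon)\rceil\ge1$. Lemmas 1 and 3 apply at stages $0,\dots,t-1$, so

$$0\le\Phi_t\le e^{-t/\beta}R^2-\Delta\le\varepsilon-\Delta.\qquad\square$$

*Proof of Theorem 2.* Consider the disjoint union of $P$ and $P'$, with each node keeping the colors computed in its own program. Its variable classes have size at most $2\beta$. Its minimizer $x$ satisfies $\|x\|^2\le2R^2$. By Lagrange multipliers, $\sigma_j=f_j'(x_j)$ is a dual solution with gap zero.

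Compare the union with itself. By part 1 of Lemma 1, property (I) holds with $M=M'=J$ and $U$ the identity. Lemma 3 gives $\Phi_t\le e^{-t/(2\beta)}\Phi_0$.

The squared norm of a centered vector is proportional to the sum of its squared pairwise differences. Thus $\alpha\|\tilde x_C\|\le\|\tilde\sigma_C\|\le\kappa\alpha\|\tilde x_C\|$ on every class. At stage $t$ we obtain

$$\sum_C\|\tilde x_C\|^2\le2\kappa R^2e^{-t/(2\beta)}.$$

Two entries in one class therefore differ by at most $2R\sqrt\kappa\,e^{-t/(4\beta)}$. For $t=\lceil4\beta\ln(2+2R\sqrt\kappa/\varepsilon)\rceil$, this is at most $\varepsilon$. $\square$

## B PROOFS OF THE LOWER BOUNDS

### B.1 THE SUM-CHECK SYSTEM

Let $\mathbb F$ be the field with $q$ elements, let $m$ satisfy (1), and put $N=2^m$. Identify $\mathbb F^N$ with the multilinear polynomials in $m$ variables, through their values on $\{0,1\}^m$.

Take invertible matrices $Q_1,\dots,Q_T\in\mathbb F^{N\times N}$. For $\xi\in\mathbb F^N$, set $h_0=\xi$ and $h_\tau=Q_\tau h_{\tau-1}$. If $\hat Q_\tau$ is the multilinear extension of $Q_\tau$ in $2m$ variables, then

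$$h_\tau(p)=\sum_{u\in\{0,1\}^m}\hat Q_\tau(p,u)\,h_{\tau-1}(u)\qquad(p\in\mathbb F^m).$$

A **cell** is a triple $c=(\tau,p,\rho)$ with $1\le\tau\le T$, $p\in\mathbb F^m$, and $\rho\in\mathbb F^j$ for some $0\le j<m$. Its **phase** is $\tau$. There are at most $Tq^{2m}$ cells. Define

$$g_c^\xi(X)=\sum_{u\in\{0,1\}^{m-j-1}}\hat Q_\tau(p,\rho,X,u)\,h_{\tau-1}(\rho,X,u).$$

This polynomial has degree at most two and depends linearly on $\xi$. Write $S(g)=g(0)+g(1)$.

For each cell $c$ and each $r\in\mathbb F$, define a scalar $\gamma_{c,r}$ and a successor cell $c_r$ as follows.

- If $j<m-1$, let $c_r=(\tau,p,(\rho,r))$ and $\gamma_{c,r}=1$.
- If $j=m-1$ and $\tau>1$, let $c_r=(\tau-1,(\rho,r),\emptyset)$ and $\gamma_{c,r}=\hat Q_\tau(p,\rho,r)$.
- If $j=m-1$ and $\tau=1$, call $c$ **terminal**. It has no successor, and we set $\gamma_{c,r}=0$.

Every nonterminal cell satisfies

$$g_c^\xi(r)=\gamma_{c,r}\,S(g_{c_r}^\xi).\tag{5}$$

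Every chain of successors contains at most $mT$ cells. The **root** is $c_*=(T,0,\emptyset)$. Since the matrices are invertible, $S(g_{c_*}^\xi)=h_T(0)$ takes every value in $\mathbb F$ as $\xi$ varies.

**Lemma 4** (Independence). *The matrices can be chosen with the following property. Take any phase $\tau$, any set of at most $k+2$ cells outside that phase, and any $\xi$. Then there is a $\xi'$ such that $g_c^{\xi'}=0$ for the chosen cells of phase below $\tau$, and $g_c^{\xi'}=g_c^\xi$ for those of phase above $\tau$.*

*Proof.* Choose the matrices independently and uniformly from $\mathrm{GL}_N(\mathbb F)$. Fix $\tau$ and the cells, and condition on every matrix except $Q_\tau$.

The coefficients of the polynomials of the lower cells span a fixed space $W_-$ of linear functionals of $h_{\tau-1}$. Those of the higher cells span a fixed space of functionals of $h_\tau$. Pulling the latter back by $Q_\tau$ gives a uniformly random space $W_+$ of its dimension. The two dimensions sum to at most $3(k+2)$, so

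$$\Pr[W_-\cap W_+\ne\{0\}]\le\frac{(|W_-|-1)(|W_+|-1)}{q^N-1}<q^{3(k+2)+1-N}.$$

There are at most $T(Tq^{2m})^{k+2}$ choices of $\tau$ and a nonempty set of cells. By (1), the union bound is less than one. Fix matrices for which all these intersections are trivial.

Define a linear form on $W_-\oplus W_+$ that is zero on $W_-$ and takes the values given by $\xi$ on $W_+$. It is evaluation at some vector $h_{\tau-1}'$. By invertibility, this vector arises from some $\xi'$. $\square$

### B.2 INDISTINGUISHABILITY

Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and fix $a_*$ with $\operatorname{Tr}(a_*)=1$. Call two inputs $P,P'$ on the same node set a **twisted pair** if the following conditions hold.

- **(T1)** Every node belongs to a cell. Each $\xi$ acts on the nodes of cell $c$ by a permutation $v\mapsto v+\xi$. This permutation depends only on $g_c^\xi$, and it is the identity when $g_c^\xi=0$.
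- **(T2)** Suppose that $S(g_{c_*}^\xi)=a_*$. Take any set of nodes such that $g_c^\xi=0$ for every terminal cell $c$ that it meets. On this set, the action of $\xi$ carries the node and pair features of $P$ to those of $P'$.

A SuperNode can be added to the root cell as a fixed point without affecting these conditions.

**Lemma 5.** *$k$-FWL does not distinguish a twisted pair in $T-k-2$ rounds.*

*Proof.* For a tuple $\vec v$, call a phase *free* if it contains no entry of $\vec v$. Say that $(\vec v,\xi)$ is **$t$-good** if $S(g_{c_*}^\xi)=a_*$ and there is a free phase $\tau<T$ such that:

- at least $t+1$ of the phases $1,\dots,\tau$ are free;
- $g_c^\xi=0$ for every cell $c$ of phase below $\tau$ that contains an entry of $\vec v$.

Deleting or reordering entries preserves goodness, and so does decreasing $t$.

**Extension step.** Suppose that $(\vec v,\xi)$ is $t$-good, where $t\ge1$ and $\vec v$ has at most $k$ entries. For each cell $c$, we find a $\xi_c$ such that $\vec v+\xi_c=\vec v+\xi$ and $((\vec v,p),\xi_c)$ is $(t-1)$-good for every node $p$ of $c$.

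- If $c$ has phase above $\tau$, take $\xi_c=\xi$.
- If $c$ has phase $\tau$, take $\xi_c=\xi$ and replace $\tau$ by the preceding free phase.
- If $c$ has phase below $\tau$, obtain $\xi_c$ by applying Lemma 4 to $c$, the root and the cells of $\vec v$.

Each case loses at most one free phase. The map $\eta(p)=p+\xi_c$, where $c$ is the cell of $p$, is a bijection because it permutes each cell.

**Induction on rounds.** We claim that every $t$-good pair with $k$ entries satisfies

$$\chi_P^t(\vec v)=\chi_{P'}^t(\vec v+\xi).$$

For $t=0$, any entry in phase $1$ lies below the free phase $\tau$, so (T2) applies.

For $t\ge1$, the previous colors agree by induction. For every pivot $p$, with cell $c$, and every position $i$, the pair $(\vec v[i\leftarrow p],\xi_c)$ is $(t-1)$-good. Its image is $(\vec v+\xi)[i\leftarrow\eta(p)]$. By induction, $\eta$ matches the two multisets in the update rule. This proves the claim.

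Finally, choose $\xi$ with $S(g_{c_*}^\xi)=a_*$. With the empty tuple, it is $(T-2)$-good. Applying the extension step $k$ times gives a bijection of $k$-tuples that preserves the colors of round $T-k-2$. $\square$

### B.3 PROOF OF THEOREM 4

Choose a power of two $q\in[8H/\delta,16H/\delta)$. Let $m=O(\log k)$ be the least positive integer with $2^m\ge(k+3)(2m+5)$, and set $T=\lfloor H/m\rfloor$. Since $T\le q$, condition (1) holds.

The states are the pairs $(c,a)$ with $a\in\mathbb F$. The actions available at $(c,a)$ are the pairs $(c,g)$ with $\deg g\le2$ and $S(g)=a$. After an action, draw $r\in\mathbb F$ uniformly.

- If $\gamma_{c,r}\ne0$, move to $(c_r,g(r)/\gamma_{c,r})$.
- If $\gamma_{c,r}=0$, stop. The reward is $1$ if $g(r)=0$, and $0$ otherwise.

Label each node by its cell. The MDP $P$ starts at $(c_*,0)$, and $P'$ starts at $(c_*,a_*)$. Both have horizon at most $mT\le H$ and at most $2Tq^{2m+3}$ nodes.

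**Values.** In $P$, always choosing $g=0$ earns reward $1$. At a state with $a\ne0$, every available polynomial is nonzero and has at most two roots. With probability at least $1-2/q$, the process then either stops with reward zero or reaches another state with nonzero second coordinate. The value of $P'$ is therefore at most $2H/q\le\delta$.

**Symmetry.** Let $\xi$ add $S(g_c^\xi)$ to the second coordinate of a state, and $g_c^\xi$ to that of an action. This satisfies (T1) and preserves the availability of actions. By (5), it preserves transition probabilities and the expected rewards in nonterminal cells. It preserves the rewards in a terminal cell when $g_c^\xi=0$. If $S(g_{c_*}^\xi)=a_*$, it carries the start marker of $P$ to that of $P'$.

Thus (T2) holds. Lemma 5 applies, and $T-k-2=\Omega(H/\log k)$ when $C$ is large enough. $\square$

### B.4 PROOF OF THEOREM 3

The MDP lists all $q^3$ polynomials in each cell. To obtain multiplicity $2q$, we describe a polynomial through small, overlapping sets of bits.

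Identify $g=g_0+g_1X+g_2X^2$ with its coefficient vector. Then $g(r)=(1,r,r^2)\cdot g$. In characteristic two, $S(g)=w_*\cdot g$ with $w_*=(0,1,1)$.

**Gates.** Put $\nu(p_1,p_2)=(p_1^2,p_1p_2,p_2^2)$ and $o=(0,1,0)$. For $p,v\in\mathbb F^2$ and $t\in\mathbb F$,

$$\nu(p+tv)-\nu(p)=t^2\nu(v)+t(p_1v_2+p_2v_1)\,o.\tag{6}$$

The right side is additive in $t$. A **gate** is a pair $(w,\psi)$, with $w\in\mathbb F^3$ and an additive map $\psi:\mathbb F\to\mathbb F^3$, from one of two families:

- *line gates* $(w,\ t\mapsto tu)$, for $w,u\in\mathbb F^3$;
- *conic gates* $(\nu(p),\ t\mapsto\nu(p+tv)-\nu(p))$, for $p\in\mathbb F^2$ and $v\ne0$.

For a gate $G=(w,\psi)$, let $K_G$ be the $\mathbb F_2$-span of $w$ and the image of $\psi$. Then $|K_G|\le2q$.

**The programs.** Each cell $c$ has the following nonnegative variables:

- $z_c(u,i)$, for $u\in\mathbb F^3$ and $i\in\mathbb F_2$;
- $\pi_{c,G}(\phi)$, for each gate $G$ and each $\mathbb F_2$-linear map $\phi:K_G\to\mathbb F_2$.

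One may think of $z_c(u,i)$ as the probability that $\operatorname{Tr}(u\cdot g)=i$. The constraints belonging to $c$ are

$$z_c(u,0)+z_c(u,1)=1\qquad(u\in\mathbb F^3),\tag{7}$$

$$\sum_{\phi:\,\phi(u)=i}\pi_{c,G}(\phi)=z_c(u,i)\qquad(G\text{ a gate},\ u\in K_G,\ i\in\mathbb F_2),\tag{8}$$

and, for all $r,\lambda\in\mathbb F$,

$$\begin{aligned}z_c(\lambda(1,r,r^2),i)&=z_{c_r}(\lambda\gamma_{c,r}w_*,i)\quad(i\in\mathbb F_2)&&\text{if }\gamma_{c,r}\ne0,\\ z_c(\lambda(1,r,r^2),1)&=0&&\text{if }\gamma_{c,r}=0.\end{aligned}\tag{9}$$

The program $P$ minimizes $z_{c_*}(w_*,1)$, and $P'$ minimizes $z_{c_*}(w_*,0)$.

Label every variable and constraint by its name with the index $i$ or $\phi$ omitted. The multiplicity is at most $2q$, all coefficients lie in $\{0,\pm1\}$, and each cell has $q^{O(1)}$ nodes. Hence $Tq^m\le n\le Tq^{2m+O(1)}$.

**Symmetry.** Let $\phi_c^\xi(u)=\operatorname{Tr}(u\cdot g_c^\xi)$. Let $\xi$ act on the variables by

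$$z_c(u,i)\mapsto z_c(u,i+\phi_c^\xi(u)),\qquad\pi_{c,G}(\phi)\mapsto\pi_{c,G}(\phi+\phi_c^\xi|_{K_G}).$$

On the constraints (8), shift $i$ by $\phi_c^\xi(u)$. On the first line of (9), shift $i$ by $\operatorname{Tr}(\lambda g_c^\xi(r))$. Fix all other constraint nodes. This satisfies (T1).

The action preserves (7) and (8). By (5), it preserves (9) in nonterminal cells. It also preserves (9) in a terminal cell when $g_c^\xi=0$. If $S(g_{c_*}^\xi)=a_*$, then $\phi_{c_*}^\xi(w_*)=1$, so the action carries the objective of $P$ to that of $P'$. The programs form a twisted pair, and Lemma 5 proves part 3 of the theorem.

**Gate inequalities.** Say that a linear form has a *certificate of weight $W$* if, on the affine space defined by (7)–(9), it equals $\langle s,x\rangle$ for some $s\ge0$ with $\|s\|_1\le W$.

Abbreviate $z_c(u)=z_c(u,1)$. Equation (8) gives $z_c(0)=0$. All averages below are uniform. For each gate $G=(w,\psi)$, the form

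$$\mathbb E_t\,z_c(w+\psi(t))-\mathbb E_t\,z_c(\psi(t))\tag{10}$$

has a certificate of weight $2q$. To see this, expand it using (8). If $\phi\circ\psi\ne0$, then both $\phi(w+\psi(t))$ and $\phi(\psi(t))$ are uniform bits, so $\pi_{c,G}(\phi)$ has coefficient zero. Otherwise its coefficient is $\phi(w)\in\{0,1\}$.

Define

$$Z_c=\mathbb E_{u\in\mathbb F^3}\,z_c(u),\qquad e_c(u)=\mathbb E_{\lambda\in\mathbb F}\,z_c(\lambda u).$$

Averaging (10) over the line gates with a fixed direction $u$ shows that

$$Z_c-e_c(u)\tag{11}$$

has a certificate of weight $2q$.

Next, average (10) over the conic gates. In the first term, $p+tv$ is uniform in $\mathbb F^2$. Squaring is a bijection of $\mathbb F$. Separating the points with first coordinate zero, we find that the first term equals

$$\mathbb E_r\,e_c(1,r,r^2)+\frac1q\,e_c(0,0,1).$$

For the second term, fix $t\ne0$ and use (6). The first and third coordinates of $\psi(t)$ form a uniform nonzero pair. Given $v$, the middle coordinate is uniform, because $p$ is uniform. Thus $\psi(t)$ is uniform on $\mathbb F^3\setminus\mathbb Fo$. The value $t=0$ contributes nothing, so the second term equals

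$$\Big(1-\frac1q\Big)\Big(Z_c+\frac{Z_c-e_c(o)}{q^2-1}\Big).$$

To this averaged form, add (11) with $u=(0,0,1)$ and coefficient $1/q$. Also add (11) with $u=o$ and coefficient $(1-1/q)/(q^2-1)$. The result is

$$\mathbb E_r\,e_c(1,r,r^2)-(1-2/q)Z_c.$$

By (9), $e_c(1,r,r^2)$ equals $e_{c_r}(w_*)$ when $\gamma_{c,r}\ne0$, and equals zero otherwise. Adding (11) for each such successor, with $u=w_*$ and coefficient $1/q$, we conclude that

$$Y_c=\frac1q\sum_{r:\,\gamma_{c,r}\ne0}Z_{c_r}-\Big(1-\frac2q\Big)Z_c$$

has a certificate of weight $6q$.

**Values and radius.** Put $\theta=(1-2/q)^{-1}$. Since $q\ge8$, we have $\theta\le e^{3/q}$. The definition of $Y_c$ reads

$$-Z_c=\theta\Big(Y_c+\frac1q\sum_{r:\,\gamma_{c,r}\ne0}(-Z_{c_r})\Big).$$

Unrolling this identity through at most $mT$ cells gives a certificate for $-Z_{c_*}$ of weight $6qmT\theta^{mT}$. Moreover,

$$-z_{c_*}(w_*)=-q^3Z_{c_*}+\sum_{u\ne w_*}z_{c_*}(u).$$

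So $-z_{c_*}(w_*)$ has a certificate $s$ with

$$\|s\|_1\le q^3\big(1+6qmTe^{3mT/q}\big).$$

Let $x^0$ set every $z_c(u,0)$ and every $\pi_{c,G}(0)$ to one, and all other variables to zero. This point is feasible and has norm at most $\sqrt n$.

In $P$, the point $x^0$ has objective zero, and the dual vector $y=0$ certifies optimality.

In $P'$, the point $x^0$ has objective one. Let $d'$ be the cost vector of $P'$. By (7), the identity

$$d'^\top x=1-z_{c_*}(w_*)=1+\langle s,x\rangle$$

holds on the nonempty affine space $\{x:Ax=b\}$. Hence $\sigma=d'-s$ equals $A^\top y$ for some $y$ with $b^\top y=1$. Since $\sigma\le d'$, every conjugate term $f_j^*(\sigma_j)$ is zero. Thus $\operatorname{val}(P')=1$, and $\|\sigma\|_2\le1+\|s\|_1$.

Both programs therefore have radius at most $n^{O(1)}e^{3mT/q}$. This proves parts 1 and 2. $\square$

## C PROOF OF COROLLARY 5

Take $k=2$ and $T=q$ in Theorem 3. Then $m$ is an absolute constant, $n=q^{O(1)}$, and the radius is polynomial in $n$.

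Run the algorithm on both programs. Its initial matrices form $0$-determined pairs. Entrywise functions preserve $r$-determination. So does transposition, because, by induction, the color of $(u,v)$ determines that of $(v,u)$. By (2), a product costs one round.

For a pseudoinverse, let $(X,X')$ be $r$-determined. Choose one polynomial $\varphi$ of degree less than $2n$ that satisfies $\varphi(\lambda)=1/\lambda$ at every nonzero eigenvalue of $X^\top X$ and of $X'^\top X'$. Then $X^+=\varphi(X^\top X)X^\top$, and the same formula holds for $X'$. Each monomial has fewer than $4n$ factors, so the pair of pseudoinverses is $(r+\lceil\log_24n\rceil)$-determined.

After $s$ steps, all pairs of matrices are therefore $s\lceil\log_24n\rceil$-determined. If this number is at most $q-4$, then corresponding matrices have equal traces, and the two outputs agree. But the two values are $0$ and $1$. An algorithm with error at most $1/3$ therefore needs

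$$s>\frac{q-4}{\lceil\log_24n\rceil}=\Omega(n^c)$$

steps, for an absolute constant $c>0$. $\square$
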